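# Randomized Strategies for the Online k-Canadian Traveler Problem with Uncertain Costs at Known Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent has to travel from O to D in an undirected graph in which k given edges have unknown non-negative costs. Such a cost is revealed only at an end-node of the edge. Shiri and Salman showed that deterministic strategies cannot guarantee a competitive ratio below min{d₁/p₁, 2k − 1}, where d₁ and p₁ are the O-D distances when the uncertain edges are deleted and when they are free, respectively. We give a randomized single-agent strategy whose competitive ratio against an oblivious adversary is at most min{d₁/p₁, 1.251k + 1.502} on every graph. For graphs that become a forest when D is deleted, a second strategy achieves min{d₁/p₁, k + 1}. A lower bound of min{d₁/p₁, k} holds already on these graphs. Hence the second strategy is optimal on its class up to an additive 1, and on general graphs the best coefficient of k lies between 1 and 1.251.

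**Keywords:** k-CTP, uncertain edges, randomized strategies, competitive ratio, undirected graphs

## 1. Introduction

In the online k-Canadian Traveler Problem (k-CTP), a traveler crosses a known network in which up to k edges are blocked, and she finds the blockages only by reaching them. Shiri and Salman [1] introduced a variation in which the doubtful edges are identified in advance, but their costs are arbitrary. This describes, for example, a relief vehicle whose driver knows which bridges may be damaged but not how long it takes to cross them.

A deterministic traveler can be forced to try the useful edge last, which is the origin of the bound 2k − 1 in [1]. On disjoint paths of equal length, trying the edges in random order halves her cost. General graphs are harder, because the best route may contain many uncertain edges. If she returns to O after each observation, a correct guess is wasted. If she keeps searching from the place she has reached, a wrong guess can be expensive. In this paper, we balance these two risks.

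### 1.1 The online k-CTP with uncertain edges

The input is an undirected graph G with a source O, a destination D, and a set of k *uncertain edges*. All other edges are *deterministic*, and their costs are given. A single agent starts at O and sees the cost of an uncertain edge when she stands at one of its end-nodes. She pays for every traversal until she arrives at D. As in [1], we call this problem the S-k-CTP-U.

### 1.2 Competitive analysis

Let OPT be the O-D distance under the actual costs. A randomized strategy has *competitive ratio* at most c if its expected cost is at most c · OPT on every instance [2]. The adversary is *oblivious*: it knows the strategy, but fixes the costs before the random choices are made.

### 1.3 Previous studies

#### 1.3.1 Blocked edges at unknown locations

The CTP is due to Papadimitriou and Yannakakis [3], and the k-CTP to Bar-Noy and Schieber [4]. Westphal [5] proved that the optimal deterministic ratio is 2k + 1 and that no randomized ratio is below k + 1. Bender and Westphal [6] gave a (k + 1)-competitive randomized strategy for node-disjoint O-D paths, which was amended in [7].

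For general graphs, Demaine et al. [8] reported a randomized ratio of (1 + √2/2)k + O(1) in pseudo-polynomial time. Their work also treats apex trees whose O-D paths have equal costs. More recent studies concern predictions [9] and unit-weighted grids [10]. In these k-CTP results, an edge either has its announced cost or is blocked.

#### 1.3.2 Uncertainty at known locations

Shiri and Salman [1] proved the deterministic lower bound min{d₁/p₁, 2k − 1} for the S-k-CTP-U and proposed the *pessimistic strategy* to match it. We are not aware of an earlier randomized strategy for this problem.

Angelopoulos et al. [11] obtained the randomized ratio (n + 1)/2 for finding an object hidden at one of n nodes. In their *expanding search* model, all costs are known and repeated traversals are free. Neither property holds here.

### 1.4 Our contributions

1. Our main result is a randomized strategy with competitive ratio at most min{d₁/p₁, 1.251k + 1.502} on all undirected graphs. The second term is smaller than 2k − 1 for every k ≥ 4.
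2. We achieve min{d₁/p₁, k + 1} when G − D is a forest. This class includes the graph used for the deterministic lower bound in [1].
3. We adapt the argument of [5] to obtain the randomized lower bound min{d₁/p₁, k}. In particular, the term d₁/p₁ cannot be improved when it is at most k.

Section 2 fixes the assumptions and notation. Section 3 treats general graphs, and Section 4 treats the case in which G − D is a forest. Section 5 concludes.

## 2. Preliminaries

We make the following assumptions.

1. All costs are non-negative and do not change over time.
2. An uncertain edge may be blocked, in which case its cost is ∞.
3. Some O-D path consists of deterministic edges only.

Let D₁ be a shortest deterministic O-D path, and let d₁ be its cost. Let p₁ be the O-D distance when all uncertain edges cost 0. Since OPT ≥ p₁, taking D₁ has ratio at most d₁/p₁. We read this quotient as ∞ if p₁ = 0.

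The k uncertain edges and the node D are called *targets*. The *sites* of an uncertain edge are its two end-nodes, and the only site of D is D itself. A target becomes *checked* when the strategy selects it and the agent walks to one of its sites.

The *known graph* consists of the deterministic edges and the checked edges, with their actual costs. *Known distances* are measured in this graph, and *true distances* are measured in G. A known distance is never smaller than the corresponding true distance.

In Section 3.1, the agent ignores costs that she happens to see on the way, and we count her travel until D is checked. Stopping at an earlier visit to D can only reduce her cost.

## 3. Randomized strategies on general graphs

We first give the lower bound against which our strategies are measured.

**Theorem 1.1** For every k ≥ 1 and ρ ≥ 1, there is a graph with d₁/p₁ = ρ on which no randomized strategy has competitive ratio below min{ρ, k}. In this graph, G − D is a tree.

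**Proof.** Join O to nodes v₁, …, v_k by deterministic edges of cost 1, and join each vᵢ to D by an uncertain edge. Add a deterministic edge OD of cost ρ. Give one uniformly chosen uncertain edge the cost 0 and block the others. Then OPT = p₁ = 1.

As long as it sees only blocked edges, a deterministic strategy visits the nodes vᵢ in a fixed order. Suppose that it tries j of them before taking OD, where j = k if it never gives up. Its expected cost is at least

$$\frac1k\sum_{i=1}^{j}(2i-1)+\Big(1-\frac jk\Big)(2j+\rho)=\frac jk(2k-j)+\Big(1-\frac jk\Big)\rho\ \ge\ \min\{k,\rho\}.$$

A randomized strategy is a distribution over deterministic ones. Hence its expected cost is at least min{k, ρ} on one of the k instances. ∎

### 3.1 Nested search strategy

Like the strategies in [5, 6], ours makes an attempt and backtracks if the attempt fails. As in [6], it draws the attempt from a distribution fitted to the current distances. It differs in that every attempt is followed by a recursive search of limited radius.

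The procedure **Search(z, B)** starts with the agent at node z. All calls share the same set of checked targets.

- **Step 1.** Let n be the number of all unchecked targets, including D. For each unchecked target j, let ℓⱼ be the known distance from z to its nearest site. Call j a *candidate* if ℓⱼ is finite and ℓⱼ ≤ B. If there is no candidate, return to the caller.

- **Step 2.** Let r be the smallest ℓⱼ. If r = 0, select a candidate with ℓⱼ = 0. Otherwise, find the number b ∈ (0, r) for which the values

$$q_j=\frac{b}{4n(\ell_j-b)} \tag{1}$$

  sum to 1 over the candidates. Select candidate j with probability qⱼ.

- **Step 3.** Walk along a shortest known path to the nearest site w of the selected target, which becomes checked. If the target is D, the whole strategy ends.

- **Step 4.** Execute Search(w, 5r/9). If that call returns, walk back to z along the path of step 3 and go to step 1.

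The number b exists and is unique, since the sum in step 2 increases continuously from 0 to ∞ on (0, r).

The **nested search strategy** takes D₁ if d₁/p₁ ≤ 1.251k + 1.502, and executes Search(O, ∞) otherwise. It makes at most k + 1 selections in total. Thus it needs O(k) shortest-path computations and solves at most k + 1 monotone equations in one variable.

**Theorem 1.2** On every undirected graph, the nested search strategy has competitive ratio at most min{d₁/p₁, 1.251k + 1.502} for the S-k-CTP-U.

The proof uses three lemmas. The first holds for every outcome of the random choices.

**Lemma 1.3** Consider a call Search(z, B), together with all calls nested in it.

(a) If B is finite and N targets are checked during the call, its cost is at most 2BN.

(b) If the call returns, every target with a site at finite true distance at most B from z is checked. In particular, the call ends at D if D is such a target.

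**Proof.** Since 5r/9 ≤ B, every nested call has radius at most B. Each movement is the outward or the return walk of one selection, and each of these walks costs at most B. This proves (a).

For (b), suppose that such a target is unchecked, and follow a true shortest path from z to that site. If the path contains an unchecked uncertain edge, the first one is a candidate. Otherwise, the target itself is a candidate. In both cases, step 1 does not return. ∎

From now on, put

$$\alpha=\frac{10}{9},\qquad \beta=1.251,$$

so that 0 < β − α < 0.14.

**Lemma 1.4** Let x > b > 0 and λ = b/(4(x − b)). Then

$$\alpha(1+\lambda)\,x\ \ge\ \frac{5b}{2} \tag{2}$$

and

$$\big(\beta+\lambda(\beta-\alpha)\big)\Big(x+\frac{5b}{9}\Big)\ \ge\ \frac{5b}{2}. \tag{3}$$

**Proof.** Put u = x − b. The Cauchy–Schwarz inequality gives

$$(1+\lambda)x=\Big(1+\frac{b}{4u}\Big)(b+u)\ \ge\ \Big(\sqrt b+\frac{\sqrt b}{2}\Big)^2=\frac{9b}{4},$$

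which is (2). In the same way, the left side of (3) equals

$$\Big(\beta+\frac{(\beta-\alpha)b}{4u}\Big)\Big(\frac{14b}{9}+u\Big)\ \ge\ b\left(\sqrt{\frac{14\beta}{9}}+\frac{\sqrt{\beta-\alpha}}{2}\right)^2 .$$

Here 14β/9 = 1.946 > 1.3949² and β − α > 0.13988 > 0.374². The last expression therefore exceeds 1.5819² b > 5b/2. ∎

The next lemma bounds the remaining cost of a call. The bound is smaller once most of a shortest path is known. In this way, an attempt in the correct direction earns credit even when it does not reach D.

Let P be a true shortest path from z to D, and let T be its cost. The *head* of P is its first unchecked uncertain edge, or D if there is no such edge. Let x be the cost of the part of P that precedes the head, so that x = T if the head is D. Define

$$g=\begin{cases}\alpha & \text{if } x\ge 7T/9,\\ \beta & \text{otherwise.}\end{cases}$$

For fixed P, checking more targets cannot decrease x, and therefore cannot increase g. These quantities appear only in the analysis.

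**Lemma 1.5** Suppose that Search(z, B) is at step 1 with n unchecked targets. Let P be any true shortest z-D path, of finite cost T ≤ B. Then the expected remaining cost is at most

$$\big(g(n+1)-1\big)\,T. \tag{4}$$

**Proof.** We use induction on n, simultaneously for all z, B, P and all sets of checked targets. If n = 1, the agent walks to D at cost T ≤ (2g − 1)T. Let n ≥ 2.

If r = 0, the selection and its nested call cost nothing. Afterwards, either D has been checked or the induction hypothesis applies, with a smaller n and no larger g. So assume r > 0, and put

$$\theta=\frac{5r}{9},\qquad h=T-x.$$

The part of P before the head lies in the known graph. Moreover, every site of the head lies on P at true distance at least x from z. Hence the head is a candidate with ℓ = x. If it is selected, the site w lies on P at true distance x from z and h from D. In particular,

$$b<r\le x\le T,\qquad 2\theta=\alpha r\le\alpha T. \tag{5}$$

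We now bound the expected cost conditional on the selection.

- **Scenario 1: a bound for any selected candidate j.** We claim that the expected cost is at most

$$2\ell_j+(gn-1)T. \tag{6}$$

  This is clear if j = D. Otherwise, condition on the outcome of the nested call, and suppose that it checks N targets. By Lemma 1.3(a) and (5), it costs at most αNT ≤ gNT.

  If the nested call ends at D, then N ≤ n − 1, and so gNT ≤ (gn − 1)T. If it returns, n − 1 − N targets remain. By induction, the continuation from z then costs at most (g(n − N) − 1)T in expectation. Adding the walks between z and w gives (6) in both cases.

- **Scenario 2: the head is selected and h ≤ θ.** The agent pays x to reach w. If the head is D, then h = 0 and she is done. Otherwise, the nested call ends at D by Lemma 1.3(b), and its expected cost is at most (βn − 1)h by induction. In both cases, the expected cost is at most

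$$x+(\beta n-1)h=2x+(gn-1)T-n(gT-\beta h). \tag{7}$$

- **Scenario 3: the head is selected, h > θ, g = β, and x + θ ≥ 7T/9.** If the nested call returns, Lemma 1.3(b) shows that the new head lies more than x + θ along P. The new value of g is then α. The nested call costs at most αNT, so the argument of scenario 1 applies with α in place of g. The expected cost is at most

$$2x+(\alpha n-1)T=2x+(gn-1)T-n(\beta-\alpha)T. \tag{8}$$

Thus selecting the head improves on (6) by nΓ, where Γ = gT − βh under the conditions of scenario 2, Γ = (β − α)T under those of scenario 3, and Γ = 0 otherwise.

By (1), the head is selected with probability λ/n, where λ = b/(4(x − b)). Since there are at most n candidates, (1) also gives

$$\sum_j 2q_j\ell_j=2b+2\sum_j q_j(\ell_j-b)\ \le\ 2b+\frac b2 .$$

The expected remaining cost is therefore at most 5b/2 + (gn − 1)T − λΓ. To obtain (4), it suffices to prove

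$$gT+\lambda\Gamma\ \ge\ \frac{5b}{2}. \tag{9}$$

We distinguish four cases.

- **Case 1. h ≤ θ and g = β.** Here Γ = βx. Hence gT + λΓ ≥ β(1 + λ)x, and (9) follows from (2).

- **Case 2. h ≤ θ and g = α.** Here h ≤ 2x/7, so

$$\Gamma=\alpha x-(\beta-\alpha)h\ \ge\ (\alpha-0.04)\,x\ >\ b.$$

  If λ > 7, then (9) is immediate. If λ ≤ 7, then λ(β − α) < α, and

$$gT+\lambda\Gamma=\alpha(1+\lambda)x+\big(\alpha-\lambda(\beta-\alpha)\big)h\ \ge\ \alpha(1+\lambda)x.$$

  Again (9) follows from (2).

- **Case 3. h > θ and g = α.** Here Γ = 0. We have 2T/9 ≥ h > θ > 5b/9. Thus T > 5b/2, and (9) holds.

- **Case 4. h > θ and g = β.** Here Γ ≥ 0. If T ≥ 2b, then βT > 5b/2 and we are done. If T < 2b, then (5) gives x + θ > 14b/9 > 7T/9, so scenario 3 applies. Consequently,

$$gT+\lambda\Gamma=\big(\beta+\lambda(\beta-\alpha)\big)T.$$

  Since T > x + θ > x + 5b/9, inequality (9) follows from (3).

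This completes the induction. ∎

**Proof of Theorem 1.2.** Apply Lemma 1.5 to Search(O, ∞), with n = k + 1, T = OPT, and g ≤ β. The expected cost is at most

$$\big(\beta(k+2)-1\big)\,\mathrm{OPT}=(1.251k+1.502)\,\mathrm{OPT}.$$

Taking D₁ has ratio at most d₁/p₁, and the strategy chooses the option with the smaller guarantee. ∎

To illustrate the strategy, let k = 4. Suppose that the uncertain edges are at known distances 13, 15, 16, and 26 from O, and that p₁ = 13 and d₁ = 96. Since 96/13 > 6.506, the agent executes Search(O, ∞). Step 2 gives b = 12. She selects the four edges with probabilities 3/5, 1/5, 3/20, and 3/70, and she selects D with probability 1/140. After reaching a selected edge, she searches around it with radius 65/9 before returning to O. Her expected cost is at most 6.506 · OPT, whereas the deterministic guarantee of [1] is 7 · OPT.

## 4. Randomized strategies on apex trees

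In this section, G − D is a forest, and we call G an *apex tree*. Graphs made of internally node-disjoint O-D paths are a special case. Costs remain arbitrary, and a path may contain any number of uncertain edges.

Root the component of O in G − D at O. The other components can be discarded. For an uncertain edge e, let v_e be its end-node in this tree that is closest to the root. The *parent* of e is the last uncertain edge on the tree path from O to v_e, or O if there is none. We put v_O = O and define two costs.

- For e with parent p, let h_e be the cost of the tree path from v_p to v_e.
- Let a_p be the least cost of a route from v_p that descends the tree (possibly by no edges) and then takes an edge to D. The route must begin with p and contain no other uncertain edge. For p = O, it must contain no uncertain edge. We call this route the *exit* of p, and put a_p = ∞ if there is none.

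At v_p, the agent learns a_p and the values h_e of all children e of p. If h_e = 0, she visits v_e and returns for free, and we merge e into p. That is, the children of e become children of p, and a_p is replaced by min{a_p, a_e}. These merges depend only on the instance, so we may assume that every h_e is positive.

### 4.1 Periodic strategy

The strategy revisits each branch at regular intervals with a random offset. It is related in spirit to rotor walks [12] and to randomized maze search [13], but we use no result from these works.

- **Initialization.** Give O and every uncertain edge a counter with value 0. For each uncertain edge e, draw U_e independently and uniformly from (0, 1). If h_e is finite, the *alarms* of e are the numbers 2h_e(U_e + i) for i = 0, 1, 2, …. Otherwise, e has no alarms.

- **Procedure Advance(p, s).** The agent is at v_p. Raise the counter t_p continuously to s. This is bookkeeping and costs nothing. React to the following events as they occur.
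  - If t_p = a_p, take the exit of p. The strategy ends.
  - If t_p reaches an alarm of a child e, walk to v_e, execute Advance(e, t_p), and walk back to v_p.

The **periodic strategy** takes D₁ if d₁/p₁ ≤ k + 1, and executes Advance(O, ∞) otherwise. The counter of a child never exceeds that of its parent, and t_O ≤ a_O < ∞. Hence the walk is finite.

**Theorem 1.6** If G − D is a forest, the periodic strategy has competitive ratio at most min{d₁/p₁, k + 1}.

**Proof.** We use two properties of the alarms of e, which hold for every fixed s ≥ 0 because U_e is uniform.

(i) The expected number of alarms in [0, s] is s/(2h_e). Almost surely, s itself is not an alarm.

(ii) The first alarm at or after s has expectation s + h_e.

Put e₀ = O. An optimal path corresponds to a chain e₁, …, e_m in which e_{i−1} is the parent of e_i, and

$$\mathrm{OPT}=h_{e_1}+\dots+h_{e_m}+a_{e_m}.$$

Consider the *extended run*, in which every exit except that of e_m is ignored. The actual run agrees with it until the agent takes an exit.

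Put s_m = a_{e_m}. For i = m, …, 1, let s_{i−1} be the first alarm of e_i at or after s_i. The counter of e_i first reaches s_i during the call made when the counter of e_{i−1} equals s_{i−1}. Hence the extended run ends when t_O = s₀.

The value s_i depends only on the offsets of e_{i+1}, …, e_m. By (ii), E[s_{i−1}] = E[s_i] + h_{e_i}. Therefore

$$E[s_i]\le E[s_0]=\mathrm{OPT}\qquad(0\le i\le m).$$

Let C_e be the total cost, in the extended run, of the walks to and from v_e that are triggered by alarms of e. There are two cases.

- **Case 1. e is not in the chain.** Then s₀ is independent of U_e, and only alarms in [0, s₀] are reached. Each costs at most 2h_e. By (i), E[C_e] ≤ E[s₀] = OPT.

- **Case 2. e = e_i.** Each alarm before s_i causes a round trip. The next alarm causes only an outward walk, because the run ends inside that call. Since s_i is independent of U_e, property (i) gives E[C_e] = E[s_i] + h_e = E[s_{i−1}] ≤ OPT.

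Finally, the cost of the exit taken in the actual run equals the current value of a counter, which is at most s₀. The expected total cost is thus at most

$$\sum_e E[C_e]+E[s_0]\ \le\ (k+1)\,\mathrm{OPT}.$$

The choice between this walk and D₁ gives the stated minimum. ∎

## 5. Conclusions

Against an oblivious adversary, randomization lowers the coefficient of k in the competitive ratio of the S-k-CTP-U from 2 to at most 1.251 on all undirected graphs. When G − D is a forest, the best worst-case ratio lies between min{d₁/p₁, k} and min{d₁/p₁, k + 1}.

We have not determined the optimal coefficient on general graphs, and it remains open whether k + O(1) is achievable there. Randomized strategies for the multi-agent problems of [1] are another direction for further work.
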